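# Sampled-Data Consensus for Every Sampling Period: The Exact Overshoot Cost of Linear Protocols

Claude

*Autonomous unpublished manuscript*

We consider first-order multiagent systems with sampled and noisy measurements, and ask how large the transient must be if one linear protocol, common to all agents, is to reach consensus for every sampling period $h$. For a fixed digraph with a spanning tree, unknown bounded weights, and longest directed cycle of length $\ell$, we prove under a regularity condition on $Q$ that worst-case overshoot $\exp(O(Q(h)))$ is attainable if and only if $\int_1^\infty Q(h)h^{-1-\ell/(\ell+2)}dh=\infty$. Necessity holds for protocols with arbitrary memory, and sufficiency is obtained with explicit nonmonotone step sizes that give almost sure strong consensus. For stochastic approximation protocols we also find the exact trade-off between the overshoot exponent and the mean square rate exponent. For the same protocols we give a sufficient test under balanced switching topologies, which is also necessary for undirected networks with a prescribed spectral interval.

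## 1. Introduction

A consensus protocol drives a group of agents to a common value using only information from neighbors [1, 2]. When this information is sampled and the gain is constant, stability is lost once the sampling period exceeds a threshold determined by the network (see, e.g., [3]). When the information is noisy, the standard remedy is a step size that tends to zero. This approach was developed by Huang and Manton [4, 5] and extended to increasingly general switching networks in [6–8].

Li and Zhang [9] treated sampling and noise together and found a trade-off between steady-state error and transient performance. Tang, Huang, and Shao [10] showed that vanishing step sizes remove the threshold altogether: one step size sequence gives almost sure consensus for every sampling period $h$. They noted that the step size and the sampling period still affect the speed of convergence, but did not quantify this effect.

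Independence of $h$ has a cost that a convergence theorem does not show. With the steps $a(k)=1/(k+1)$ used in [10], a mode with Laplacian eigenvalue $\lambda$ is multiplied after $k$ samples by $(-1)^k\binom{h\lambda-1}{k}$. For $h\lambda=101$, it grows by more than $10^{29}$ before it decays. The same effect is known for untuned stochastic gradient descent with polynomially decaying steps. Bach and Moulines [11] obtained upper bounds containing an exponential factor, and Yang et al. [12] proved that such a factor does occur for steps $\eta/\sqrt{k+1}$. These results concern particular schedules. Nonmonotone schedules are known to accelerate convergence, but they use a known spectral or smoothness bound [13–15] or adapt to the observations [16]. To our knowledge, the smallest transient compatible with convergence at every scale has not been determined.

This paper determines it for linear protocols whose coefficients are common to the agents and independent of $h$ and of the edge weights. There are three contributions.

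First, for fixed topologies we give a necessary and sufficient integral test for overshoot $\exp(O(Q(h)))$, where $Q$ has regular sublinear growth. The critical exponent is $1/2$ for symmetric weights and $\ell/(\ell+2)$ for a digraph with arbitrary bounded weights and longest cycle of length $\ell$. The memoryless protocol of [9, 10] attains every such bound that a linear protocol with memory can attain. It can do so only with nonmonotone step sizes.

Second, for that memoryless protocol on such a digraph and for $0<\beta\le1$, overshoot $\exp(O(h^\beta))$ can be combined with mean square disagreement $O(k^{-\gamma})$ at every $h$ if and only if $2\gamma+\ell/\beta<\ell+2$.

Third, for switching within any compact family of balanced digraphs with spanning trees, we attain an overshoot exponent smaller than one. Among stochastic approximation protocols, our test is exact for the family of undirected networks with a prescribed spectral interval.

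The necessity argument is the classical logarithmic integral argument for Bernstein's weighted approximation problem [17, Chapter VI]. Our identity (8) is an analogue of Bode's integral, and for fixed topologies it is the growth formula for canonical products with power-law zeros [18]. The eigenvalue sector is due to Kellogg and Stephens [19], and the idea of interleaving long and short steps goes back to Lebedev and Finogenov [13]. The main new ingredient is a single infinite step size sequence all of whose consecutive subproducts satisfy the required bound at every scale.

We write $\mathbf 1$ for the vector of ones, $J=\mathbf 1\mathbf 1^T/n$, $\|\cdot\|$ for the 2-norm, and $\|\cdot\|_\infty$ for the maximum absolute row sum. The letters $c$ and $C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cf\le g\le Cf$.

## 2. Problem Formulation

### 2.1. Graph Theory

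Let $\mathscr G$ be a digraph on $\{1,\dots,n\}$, $n\ge2$, without loops. An edge $(j,i)$ means that agent $i$ measures agent $j$, and it carries a weight $a_{ij}>0$. Otherwise $a_{ij}=0$. The Laplacian $L$ has off-diagonal entries $-a_{ij}$, and its diagonal entries are the in-degrees $\sum_ja_{ij}$. The digraph is balanced if $\mathbf 1^TL=0$. It has a spanning tree if some node has a directed path to every other node. In that case zero is a simple eigenvalue of $L$ and the other eigenvalues have positive real parts [2].

The designer knows only a set that contains $L$.

**Definition 1.** Let $0\le\theta<\pi/2$. A set $\mathscr L$ of $n\times n$ Laplacians is a *class of angle $\theta$* if

(a) each $L\in\mathscr L$ has a spanning tree and in-degrees at most 1, and $sL\in\mathscr L$ for $0<s\le1$;

(b) the eigenvalues of each $L\in\mathscr L$ lie in $\Sigma_\theta=\{re^{\mathrm i\alpha}:r\ge0,\ |\alpha|\le\theta\}$;

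(c) some matrix in the closure of $\mathscr L$ has an eigenvalue $\lambda_0e^{\mathrm i\theta}$ with $\lambda_0>0$.

The *exponent* of the class is
$$\rho=\frac{\pi}{2(\pi-\theta)}\in\left[\tfrac12,1\right).\tag{1}$$

Any nonempty set of symmetric Laplacians satisfying (a) is a class of exponent $1/2$. The multiples $sL$ of a single normalized Laplacian with a spanning tree also form a class. Our main example is the following. Its sector bound is that of [19], and we include a short proof.

**Lemma 2.** *Let $\mathscr G$ have a spanning tree, and let $\ell$ be the length of its longest directed cycle, with $\ell=2$ if there is none. The set $\mathscr L(\mathscr G)$ of all its Laplacians with in-degrees at most 1 is a class of angle $\pi/2-\pi/\ell$ and exponent $\ell/(\ell+2)$.*

*Proof.* Property (a) is clear. After reordering the nodes, $L$ is block triangular with diagonal blocks $L'+D'$. Here $L'$ is the Laplacian of a strongly connected component and $D'$ is nonnegative and diagonal.

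Choose a positive vector $q$ with $q^TL'=0$. The numbers $q_ia_{ij}$ form a circulation on the component. Hence $\operatorname{diag}(q)L'$ is a nonnegative combination of Laplacians of unit-weight cycles of lengths $m\le\ell$. Each of these is normal, with eigenvalues of the form $1-e^{2\pi\mathrm ij/m}\in\Sigma_\theta$. Since $\Sigma_\theta$ is a convex cone, $v^*\operatorname{diag}(q)(L'+D')v\in\Sigma_\theta$ for every $v$. Taking $v$ to be an eigenvector proves (b).

If $\ell=2$, any nonzero eigenvalue gives (c). If $\ell\ge3$, put unit weights on a longest cycle and zero weights elsewhere. This Laplacian is in the closure of $\mathscr L(\mathscr G)$ and has the eigenvalue $1-e^{-2\pi\mathrm i/\ell}=2\sin(\pi/\ell)e^{\mathrm i\theta}$. □

### 2.2. Consensus Protocols

The agents obey $\dot x_i=u_i$, with a deterministic initial state. At time $kh$, agent $i$ receives $y_{ij}(k)=x_j(kh)+w_{ij}(k)$ from each neighbor and forms $z_i(k)=\sum_ja_{ij}(y_{ij}(k)-x_i(kh))$. Thus $z(k)=-Lx(kh)+w(k)$, where $w_i=\sum_ja_{ij}w_{ij}$.

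A *linear protocol* is a control
$$u(t)=\sum_{j=0}^k\alpha(k,j)z(j),\qquad t\in[kh,(k+1)h),\tag{2}$$
whose real coefficients may depend on $\mathscr L$ but not on $h$ or $L$. This includes every causal linear time-varying filter of $z_i$ that is common to the agents. A *step size protocol* is the special case $u=a(k)z(k)$, $a(k)>0$, studied in [9, 10]. It gives
$$x((k+1)h)=(I-a(k)hL)x(kh)+a(k)hw(k).\tag{3}$$

We use the usual assumptions.

(A1) $\sum_ka(k)=\infty$ and $\sum_ka^2(k)<\infty$.

(A2) $\{w(k),\mathscr F_k\}$ is a martingale difference sequence with $\sigma^2=\sup_kE\|w(k)\|^2<\infty$.

The agents reach *almost sure strong consensus* if all $x_i(t)$ converge almost surely to one finite random variable [4]. Between sampling instants the state is a convex combination of two consecutive sampled states, so it suffices to estimate the latter.

Without noise, (2) gives $x(kh)=p_k(hL)x(0)$, where $p_0=1$ and $p_{k+1}(\zeta)=p_k(\zeta)-\zeta\sum_{j\le k}\alpha(k,j)p_j(\zeta)$. Each $p_k$ is a real polynomial with $p_k(0)=1$.

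**Definition 3.** A linear protocol is *universal* for $\mathscr L$ if, without noise, $(I-J)x(t)\to0$ for all $h>0$, $L\in\mathscr L$, and $x(0)$. Its *overshoot* is
$$\Gamma(h)=\sup_{L\in\mathscr L}\ \sup_{k\ge0}\|p_k(hL)\|\in[1,\infty].$$

By Definition 1(a), $\Gamma$ is nondecreasing. By Definition 1(c) and continuity,
$$|p_k(re^{\pm\mathrm i\theta})|\le\Gamma(r/\lambda_0),\qquad r>0.\tag{4}$$

**Definition 4.** A *gauge* is a function $Q:[1,\infty)\to(0,\infty)$ such that, for some $\delta>0$, $Q(h)/h^\delta$ is nondecreasing and $Q(h)/h^{1-\delta}$ is nonincreasing.

For example, $h^\beta(\log h)^p$ agrees with a gauge for large $h$ whenever $0<\beta<1$ and $p\in\mathbb R$.

## 3. Main Results

### 3.1. Fixed Topology

Throughout Sections 3.1 and 3.2, $\mathscr L$ is a class of angle $\theta$ and exponent $\rho$. We start with the lower bounds, which hold already without noise.

**Theorem 5.** *Every universal linear protocol satisfies*
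$$\int_1^\infty\frac{\log\Gamma(h)}{h^{1+\rho}}\,dh=\infty.\tag{5}$$
*Every step size protocol with nonincreasing steps and $\sum_ka(k)=\infty$ satisfies the stronger condition*
$$\int_1^\infty\frac{\log\Gamma(h)}{h^{2}}\,dh=\infty.\tag{6}$$

*Proof.* Suppose that the integral in (5) is finite. Then $\Gamma$ is finite everywhere. The rays $\arg\zeta=\pm\theta$ divide the plane into sectors of openings $2(\pi-\theta)=\pi/\rho$ and $2\theta$, the second being absent if $\theta=0$. Each has opening $\pi/s$ with $s\ge\rho$.

Map either sector onto the right half-plane by a rotation followed by the power $s$. The function $\log^+|p_k|$ becomes a subharmonic function of logarithmic growth that is continuous up to the boundary. By the Phragmén–Lindelöf principle, it is at most the Poisson integral of its boundary values. By (4), its value at $\mathrm iy$ is at most $B(y)=\log\Gamma(|y|^{1/s}/\lambda_0)$.

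The function $B$ is locally bounded, and $\int B(y)(1+y^2)^{-1}dy<\infty$ because $s\ge\rho$. Its Poisson integral is therefore bounded on the unit half-disc. Hence there is an $M$, independent of $k$, with $|p_k(\zeta)|\le M$ for $|\zeta|\le1$. The Schwarz lemma gives
$$|p_k(\zeta)-1|\le(M+1)|\zeta|,\qquad|\zeta|\le1.$$

Take any $L\in\mathscr L$, an eigenvalue $\lambda\ne0$, and a unit vector $v$ with $v^*L=\lambda v^*$. Then $v^*\mathbf 1=0$, so
$$\|(I-J)x(kh)\|\ge|v^*x(kh)|=|p_k(h\lambda)|\,|v^*x(0)|.\tag{7}$$
For small $h$ we have $|p_k(h\lambda)|\ge1/2$ for all $k$. Thus the protocol is not universal.

If the steps are nonincreasing, those with $a(k)h|\lambda|\ge3$ come first, and each of them has $|1-a(k)h\lambda|\ge2$. Thus
$$\log\Gamma(h)\ge(\log2)\,\#\{k:a(k)h|\lambda|\ge3\}.$$
The integral in (6) is therefore at least $(\log2)\sum_k\min\{1,a(k)|\lambda|/3\}=\infty$. □

We now construct step sizes showing that (5) is the only obstruction. The construction is stated in a form that also applies to switching topologies.

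**Definition 6.** A *gain function* is a convex function $g:[0,\infty)\to[0,\infty)$ such that $|g(t)-1|\le t$, $g'(0+)<0$, $g(t)\to\infty$ as $t\to\infty$, and either $g>0$ everywhere or $g(t)=|1-t|$. We write $\varphi=\log g$.

Such a $g$ is 1-Lipschitz, so $\varphi$ is 2-Lipschitz on $[0,1/2]$. An example is $g_\theta(t)=|1-te^{\mathrm i\theta}|$.

**Lemma 7.** *For each gain function there is a unique $\rho\in(0,1)$, called its exponent, such that*
$$\int_0^\infty\varphi(t)\,t^{-1-\rho}\,dt=0.\tag{8}$$
*The same integral over any interval $(0,T)$ is nonpositive. For $r,X>0$, the function $F_r(X)=\int_0^X\varphi(rx^{-1/\rho})\,dx$ satisfies*
$$0\le F_r(X)\le CX\log(1+rX^{-1/\rho}).\tag{9}$$
*The exponent of $g_\theta$ is given by* (1).

*Proof.* By convexity there is a $t_0>0$ such that $\varphi<0$ on $(0,t_0)$ and $\varphi>0$ on $(t_0,\infty)$. Hence $\int_0^\infty\varphi(t)(t/t_0)^{-s}\,dt/t$ is continuous and strictly decreasing in $s\in(0,1)$. It tends to $+\infty$ as $s\to0$. It tends to $-\infty$ as $s\to1$, because $\varphi(t)\le-ct$ near zero. This gives $\rho$, and the sign pattern of $\varphi$ gives the assertion about $(0,T)$.

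The substitution $t=rx^{-1/\rho}$ now shows that $F_r(\infty)=0$ and $F_r\ge0$. Put $s=rX^{-1/\rho}$. If $s\le1/2$, then
$$F_r(X)=-\int_X^\infty\varphi(rx^{-1/\rho})\,dx\le2r\int_X^\infty x^{-1/\rho}dx\le CXs.$$
If $s>1/2$, then
$$F_r(X)\le X\int_0^1\log(1+sy^{-1/\rho})\,dy\le X\log(1+s)+X/\rho.$$
These two bounds prove (9).

Finally, the classical Mellin integral
$$\int_0^\infty\log|1-te^{\mathrm i\theta}|\,t^{-1-s}dt=\frac{\pi\cos(s(\pi-\theta))}{s\sin\pi s},\qquad0<s<1,$$
vanishes at the value (1). □

Let $\omega_\nu$ be the fractional part of $\nu(\sqrt5-1)/2$. The next lemma combines Koksma's inequality with the discrepancy bound for this sequence. A shift of the indices rotates the points and at most doubles their discrepancy.

**Lemma 8** (see [20, Chapter 2]). *There is an absolute constant $C$ such that, for every function $f$ of bounded variation on $[0,1]$ and every set $W$ of $N$ consecutive integers,*
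$$\Big|\sum_{\nu\in W}f(\omega_\nu)-N\int_0^1f\Big|\le C\log(2+N)\operatorname{Var}f.$$

Let $g$ be a gain function of exponent $\rho$, and let $Q$ be a gauge with
$$\int_1^\infty Q(h)\,h^{-1-\rho}\,dh=\infty.\tag{10}$$
For $m\ge0$ define
$$b_m=2^{m/\rho},\qquad S_m=\sum_{j=1}^m2^{-j}Q(b_j),\qquad D_m=\lceil(m+1)^2b_m^{1-\rho}\rceil,\qquad T_m=S_m+D_m.$$
*Level $m$* consists of $n_m=2^mD_m$ steps $a_{m,\nu}$, which carry *labels* $\tau_{m,\nu}$:
$$a_{m,\nu}=\big(2^m(1+\omega_\nu)\big)^{-1/\rho},\qquad\tau_{m,\nu}=S_m+\nu2^{-m},\qquad1\le\nu\le n_m.\tag{11}$$

Condition (10) is equivalent to $S_m\to\infty$, so only finitely many labels lie below any given bound. We can therefore list all the steps in order of increasing label, breaking ties by level. This list is the sequence $a(0),a(1),\dots$, which we call *schedule* (11). The labels only determine the order and are unrelated to physical time.

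Both $S_m$ and $T_m$ increase with $m$. Since $Q(h)\le Q(1)h$, we have
$$S_m\le Cb_m^{1-\rho},\qquad T_m\asymp(m+1)^2b_m^{1-\rho},\qquad n_m\asymp(m+1)^2b_m.\tag{12}$$
The steps of level $m$ lie in $(1/b_{m+1},1/b_m]$. Their sum is of order $(m+1)^2$, and the sum of their squares is of order $(m+1)^2/b_m$. Hence (A1) holds.

**Lemma 9.** *For schedule* (11) *there is a constant $C$, depending only on $g$ and $Q$, such that*
$$\prod_{k\in W}g(a(k)r)\le e^{CQ(R)}\tag{13}$$
*for every finite interval $W$ of indices, every $R\ge1$, and every $r\in[0,R]$.*

*Proof.* We may assume that $r>0$ and $W\ne\emptyset$. Let $\tau'\le\tau''$ be the first and last labels in $W$, and let $d_m$ be the length of $[\tau',\tau'']\cap[S_m,T_m]$. The steps of level $m$ in $W$ have consecutive indices $\nu$. Their number differs from $2^md_m$ by at most 2.

*Step 1: replacing sums by integrals.* If $g>0$, set $\tilde\varphi=\varphi$. If $g(t)=|1-t|$, set $\tilde\varphi=\max\{\varphi,\log\eta\}$ with $\eta=(2+r)^{-2}$. For $y\in[0,1]$ let
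$$f_m(y)=\varphi\big(r(2^m(1+y))^{-1/\rho}\big).$$
Define $\tilde f_m\ge f_m$ in the same way from $\tilde\varphi$, and put $E_m=\sup|\tilde f_m|+\operatorname{Var}\tilde f_m$.

If $b_m\ge2r$, the argument of $\varphi$ is at most $1/2$, so $\tilde f_m=f_m$ and $E_m\le4r/b_m$. If $b_m<2r$, then $|\tilde f_m|\le C\log(2+r)$. Since $g$ is convex, $\tilde f_m$ has at most two intervals of monotonicity, and so $E_m\le C\log(2+r)$. Consequently,
$$\sum_m(m+1)E_m\le C\log^3(2+r).$$

In the case $g(t)=|1-t|$, the function $\tilde\varphi-\varphi$ is supported in $[3/4,5/4]$ and has integral $2\eta$. A change of variable gives $\int_0^1(\tilde f_m-f_m)\le C\eta$. Thus in both cases, by (12),
$$\sum_mn_m\int_0^1(\tilde f_m-f_m)\le\frac{C}{(2+r)^2}\sum_{b_m<2r}n_m\le C.$$

Apply Lemma 8 to $\tilde f_m$ on each level. Since $\log(2+n_m)\le C(m+1)$ and $2^md_m\le n_m$, the last two estimates give
$$\sum_{k\in W}\varphi(a(k)r)\le\sum_md_m\big(F_r(2^{m+1})-F_r(2^m)\big)+C\log^3(2+r).\tag{14}$$

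*Step 2: cancellation between levels.* The sum on the right of (14) equals
$$\int_{\tau'}^{\tau''}\ \sum_{m:\,S_m\le\tau<T_m}\big(F_r(2^{m+1})-F_r(2^m)\big)\,d\tau.$$
If $S_{j-1}\le\tau<S_j$, the set of indices in the inner sum is empty or has the form $\{m_0,\dots,j-1\}$. The inner sum telescopes, and it is at most $F_r(2^j)$ because $F_r\ge0$. By (9), the integral is at most
$$\sum_{j\ge1}(S_j-S_{j-1})F_r(2^j)\le C\sum_{j\ge1}Q(b_j)\log(1+R/b_j).$$
By Definition 4 and the geometric growth of $b_j$, the last sum is at most
$$Q(R)\Big[\sum_{b_j\le R}(b_j/R)^\delta\log(1+R/b_j)+\sum_{b_j>R}(R/b_j)^\delta\Big]\le CQ(R).$$
Finally, $\log^3(2+r)\le CQ(R)$ because $Q(R)\ge Q(1)R^\delta$. □

Directed Laplacians need not be diagonalizable, so passing from (13) to matrices takes a further argument.

**Lemma 10.** *Let schedule* (11) *be built from $g_\theta$. There is a constant $C$, depending only on $n$, $\theta$, and $Q$, such that*
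$$\Big\|\prod_{k\in W}(I-a(k)hL)\Big\|\le e^{CQ(h)}\tag{15}$$
*for all finite intervals $W$, all $h\ge1$, and all $L\in\mathscr L$.*

*Proof.* It suffices to bound the norm $\|\cdot\|_\infty$. Let $m$ be the least level with $b_m\ge h$. A step with label larger than $T_m$ has $a(k)h\le1$. The matrix $I-a(k)hL$ is then row stochastic and has norm one. We may therefore assume that all labels in $W$ are at most $T_m$. By (12),
$$A:=\sum_{k\in W}a(k)\le T_m\sum_{j\ge0}2^j/b_j\le Ch.$$

Let $P(\zeta)=\prod_{k\in W}(1-a(k)\zeta)$ and $\Delta=\Sigma_\theta\cap\{|\zeta|\le2h\}$. The set $\Delta$ is convex and contains the eigenvalues $\mu_1,\dots,\mu_n$ of $hL$. For $\zeta\in\Delta$ we have $|1-a(k)\zeta|\le g_\theta(a(k)|\zeta|)$. Lemma 9 and $Q(2h)\le2Q(h)$ give $\max_\Delta|P|\le e^{CQ(h)}$.

The $j$th coefficient of $P$ has modulus at most $A^j/j!$. Let $\tilde P$ be the truncation of $P$ at degree $d=\lceil4eAh\rceil\le Ch^2$. Since $\|hL\|_\infty\le2h$ and $\sum_{j>d}(2Ah)^j/j!\le1$,
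$$\max_\Delta|P-\tilde P|\le1,\qquad\|P(hL)-\tilde P(hL)\|_\infty\le1.$$

Markov's inequality [21] states that, on a segment of length one, the derivative of a polynomial of degree at most $d$ is bounded by $2d^2$ times its maximum modulus. Every point of $\Delta$ lies on such a segment contained in $\Delta$. Hence
$$\max_\Delta|\tilde P^{(j)}|\le(2d^2)^j\max_\Delta|\tilde P|.$$
By the Hermite–Genocchi formula, the same quantity bounds the divided difference $\tilde P[\mu_1,\dots,\mu_{j+1}]$. Newton interpolation and the Cayley–Hamilton theorem give
$$\tilde P(hL)=\sum_{j=0}^{n-1}\tilde P[\mu_1,\dots,\mu_{j+1}]\prod_{i=1}^j(hL-\mu_iI).$$
Each factor $hL-\mu_iI$ has norm at most $4h$. Thus $\|P(hL)\|_\infty\le Ch^{5n}e^{CQ(h)}$, and the polynomial factor can be absorbed into the exponential. □

We can now state the main theorem.

**Theorem 11.** *Let $\mathscr L$ be a class of exponent $\rho$, and let $Q$ be a gauge. The following are equivalent.*

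(i) *Some universal linear protocol has $\log\Gamma(h)=O(Q(h))$ as $h\to\infty$.*

(ii) $\int_1^\infty Q(h)h^{-1-\rho}dh=\infty$.

(iii) *There are a step size protocol satisfying* (A1) *and a constant $C$ with the following property. For every $L\in\mathscr L$, every $x(0)$, and every noise satisfying* (A2), *the agents reach almost sure strong consensus for each $h>0$, and*
$$\sup_{t\ge0}E\|x(t)\|^2\le e^{CQ(h)}\big(\|x(0)\|^2+\sigma^2\big),\qquad h\ge1.\tag{16}$$

*In particular, this holds with $\rho=\ell/(\ell+2)$ for $\mathscr L(\mathscr G)$ and with $\rho=1/2$ for symmetric classes.*

*Proof.* Theorem 5 shows that (i) implies (ii). Taking $w=0$ shows that (iii) implies (i).

Assume (ii), and use schedule (11) built from $g_\theta$. Let $\Phi(k,j)=\prod_{j\le i<k}(I-a(i)hL)$. Then
$$x(kh)=\Phi(k,0)x(0)+h\sum_{j<k}a(j)\Phi(k,j+1)w(j).$$
The terms are orthogonal in mean square by (A2), so (15) and (A1) give (16).

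Convergence follows from the standard argument [5, 10], which we recall because it is needed again below. Fix $h$ and $L$, and choose $q$ with $q^TL=0$ and $q^T\mathbf 1=1$. The process $q^Tx(kh)$ is a martingale bounded in mean square, so it converges almost surely.

On the invariant subspace $q^\perp$, all eigenvalues of $L$ have positive real parts. Lyapunov's theorem gives a positive definite quadratic form $V$ on $q^\perp$ such that $V((I-tL)\xi)\le(1-ct)V(\xi)$ for small $t>0$. Put $V_k=V((I-\mathbf 1q^T)x(kh))$. For large $k$,
$$E[V_{k+1}\mid\mathscr F_{k-1}]\le(1-ca(k))V_k+Ca^2(k)E[\|w(k)\|^2\mid\mathscr F_{k-1}],\tag{17}$$
with constants depending on $h$ and $L$. The last terms have a finite expected sum. By the Robbins–Siegmund theorem [22], $V_k$ converges and $\sum_ka(k)V_k<\infty$ almost surely. Since $\sum_ka(k)=\infty$, the limit is zero. □

*Remark 12.* Overshoot $\exp(O(h^\rho/\log h))$ is therefore attainable, while $\exp(O(h^\rho/(\log h)^p))$ is not attainable for any $p>1$. By (6), nonincreasing steps satisfying (A1) cannot attain $\exp(O(h^\beta))$ for any $\beta<1$.

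For symmetric matrices, the spectral theorem replaces Lemma 10 and the constants do not depend on the dimension. In particular, one predetermined schedule makes gradient descent converge on every positive definite quadratic, with transient amplification $\exp(O(\sqrt\Lambda/\log\Lambda))$ as the unknown smoothness constant $\Lambda$ tends to infinity.

### 3.2. Convergence Speed

We say that a protocol has *rate $\gamma$* if
$$E\|(I-J)x(kh)\|^2=O(k^{-\gamma})$$
for every $h>0$, $L\in\mathscr L$, $x(0)$, and noise satisfying (A2). The implied constant may depend on all these data.

**Theorem 13.** *Let $\mathscr L$ be a class of exponent $\rho$, and let $0<\beta\le1$ and $\gamma>0$. A step size protocol satisfying* (A1) *with rate $\gamma$ and $\log\Gamma(h)=O(h^\beta)$ exists if and only if*
$$(1-\rho)\gamma+\frac\rho\beta<1.\tag{18}$$
*For $\mathscr L(\mathscr G)$, this condition is $2\gamma+\ell/\beta<\ell+2$.*

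*Proof. Necessity.* Fix $L$, $\lambda$, and $v$ as in (7), and put
$$A_K=\sum_{K\le k<2K}a(k),\qquad B_K=\sum_{K\le k<2K}a^2(k).$$

First take $w=0$ and $v^*x(0)\ne0$. If $h$ is so small that $a(k)h|\lambda|\le1/2$ for all $k$, then
$$|p_k(h\lambda)|^2\ge\exp\Big(-4h|\lambda|\sum_{j<k}a(j)\Big).$$
The left side is $O(k^{-\gamma})$ for every such $h$. Hence $\sum_{j<k}a(j)/\log k\to\infty$, which implies
$$\limsup_{K\to\infty}A_K=\infty.\tag{19}$$

Next take $h=1$ and independent standard Gaussian link noises. The vector $v$ has at least two nonzero entries, and at most one agent has no neighbor. Thus $c_0=E|v^*w(k)|^2>0$. The numbers $e_k=E|v^*x(k)|^2$ are $O(k^{-\gamma})$ and satisfy
$$e_{k+1}\ge(1-2|\lambda|a(k))e_k+c_0a^2(k).$$
Summing over $K\le k<2K$ gives $c_0B_K\le CK^{-\gamma}(1+A_K)$. Therefore, for some $C_1$,
$$B_K\le C_1K^{-\gamma}A_K\qquad\text{whenever }A_K\ge1.\tag{20}$$

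Consider a large $K$ with $A_K\ge1$. Let $\varphi=\log g_\theta$ and $H=K^\gamma\cos\theta/C_1\ge1$, and put
$$U(r)=\log|p_{2K}(re^{\mathrm i\theta})|=\sum_{k<2K}\varphi(a(k)r).$$
Since $\varphi(t)\le-t\cos\theta+t^2/2$, (20) gives
$$\sum_{K\le k<2K}\varphi(a(k)r)\le-\tfrac12rA_K\cos\theta,\qquad0<r\le H.$$
By Lemma 7, each term with $k<K$ makes a nonpositive contribution to $\int_0^HU(r)r^{-1-\rho}dr$, and the integral over $(0,\infty)$ is zero. Hence
$$\int_H^\infty U(r)r^{-1-\rho}dr\ge cA_KK^{\gamma(1-\rho)}.\tag{21}$$

On the other hand, (4) gives $U(r)\le C\max\{1,r\}^\beta$. Put $R=K^{1/\beta}$, so that $U\le CK$ on $[0,R]$. By Chebyshev's growth inequality [21], a polynomial of degree $d$ bounded by $M$ on $[0,R]$ is bounded by $M(4r/R)^d$ at each $r\ge R$. Thus $U(r)\le CK+2K\log(4r/R)$ for $r\ge R$, and
$$\int_H^\infty U(r)r^{-1-\rho}dr\le C\int_1^Rr^{\beta-\rho-1}dr+CK^{1-\rho/\beta}.$$
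If $\beta\le\rho$, the right side is $O(\log K)$, which contradicts (21). So $\beta>\rho$, and
$$A_KK^{\gamma(1-\rho)}\le CK^{1-\rho/\beta}.$$
Together with (19), this proves the strict inequality (18).

*Sufficiency.* Condition (18) implies $\beta>\rho$. Decreasing $\beta$ slightly if necessary, we may assume $\beta<1$. Use schedule (11) with $g_\theta$ and $Q(h)=h^\beta$. Lemma 10 gives the overshoot bound.

Let $k$ be large, and let $\tau$ be the label of step $k$. Level $m$ has at most $2^m\tau$ labels not exceeding $\tau$, and it has none unless $S_m<\tau$. Since $S_m\ge2^{m(\beta-\rho)/\rho}$ for $m\ge1$,
$$k\le C\tau^{\beta/(\beta-\rho)}.\tag{22}$$

Let $k'$ be the first index whose label exceeds $\tau/2$. Every step from $k'$ on belongs to a level $j$ with $T_j>\tau/2$. By (12),
$$\bar a:=\sup_{i\ge k'}a(i)\le\tau^{-1/(1-\rho)+o(1)}.$$

Choose $m$ with $T_{m-1}\le\tau<T_m$. By (12), $\tau\asymp m^2b_m^{1-\rho}$, $m\asymp\log\tau$, and $S_m<\tau/2$. Level $m$ therefore has at least $2^{m-1}\tau-2$ labels in $(\tau/2,\tau)$, and
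$$\sum_{k'\le i<k}a(i)\ge c\tau b_m^{\rho-1}\ge c\log^2\tau.$$

By (17), the sequence $EV_i$ is bounded. For $i\ge k'$ it satisfies $EV_{i+1}\le(1-ca(i))EV_i+C\bar a\,a(i)$. Iterating from $k'$ to $k$ gives
$$EV_k\le Ce^{-c\log^2\tau}+C\bar a.$$
By (22), this is at most $k^{-\gamma^*+o(1)}$, where $\gamma^*=(1-\rho/\beta)/(1-\rho)>\gamma$. Since $\|(I-J)x(kh)\|^2\le CV_k$, the protocol has rate $\gamma$. □

*Remark 14.* Theorem 13 concerns step size protocols only. It makes no claim about protocols with memory, which can average several measurements before acting.

### 3.3. Time-Varying Topology

Now let $L$ in (3) be replaced by an arbitrary deterministic sequence $L_k\in\mathscr S$. We make the following assumption, which after rescaling covers the finite switching families of [10].

(A3) $\mathscr S$ is a compact set of Laplacians of balanced digraphs with spanning trees, normalized so that $\max_{L\in\mathscr S}\|L\|=1$.

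Let $\Gamma_{\mathscr S}(h)$ be the supremum of $\|(I-a(k)hL_k)\cdots(I-a(0)hL_0)\|$ over $k$ and all switching sequences. Define
$$g_{\mathscr S}(t)=\max_{L\in\mathscr S}\|(I-tL)(I-J)\|.$$
For $\kappa>1$, let $\mathscr S_\kappa$ be the set of symmetric Laplacians whose eigenvalues on $\mathbf 1^\perp$ lie in $[1/\kappa,1]$.

**Theorem 15.** *Under* (A3), *$g_{\mathscr S}$ is a gain function. Let $\rho<1$ be its exponent, and let $Q$ be a gauge.*

(a) *If* (10) *holds, then under* (A2) *schedule* (11) *gives almost sure strong consensus for every $h>0$ and every switching sequence. The bound* (16) *holds uniformly over switching sequences.*

(b) *If $\mathscr S=\mathscr S_\kappa$, then $\rho=\rho_\kappa$ is the unique root in $(0,1)$ of*
$$\int_0^\infty\log\max\{|1-t|,|1-t/\kappa|\}\;t^{-1-\rho}\,dt=0.\tag{23}$$
*In this case a step size protocol satisfying* (A1) *with $\log\Gamma_{\mathscr S}(h)=O(Q(h))$ exists if and only if* (10) *holds.*

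*Proof.* Write $g=g_{\mathscr S}$. This function is convex, with $|g(t)-1|\le t$ and $g(t)\ge t-1$. Each $L+L^T$ is the Laplacian of a connected undirected graph. By compactness, there is a $\mu>0$ such that $g(t)^2\le1-2\mu t+t^2$, so $g'(0+)<0$. If $g$ vanishes somewhere, then $\mathscr S=\{I-J\}$ and $g(t)=|1-t|$. Thus $g$ is a gain function.

(a) Each $I-tL$ fixes $\mathbf 1$ and preserves $\mathbf 1^\perp$. The norm of the transition matrix over an interval $W$ is therefore at most $\max\{1,\prod_{k\in W}g(a(k)h)\}$. Lemma 9 and orthogonality of the noise terms give (16). The process $\mathbf 1^Tx(kh)$ is a martingale bounded in mean square, and (17) holds with $V_k=\|(I-J)x(kh)\|^2$. Strong consensus follows as in Theorem 11.

(b) The set $\mathscr S_\kappa$ contains $I-J$ and $(I-J)/\kappa$, and $g(t)=\max\{|1-t|,|1-t/\kappa|\}$. This gives (23), and sufficiency follows from (a).

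For necessity, choose the worse of these two matrices at each step. Then
$$\log\Gamma_{\mathscr S}(h)\ge U_k(h):=\sum_{j\le k}\varphi(a(j)h).$$
Since $a(j)\to0$ and $\varphi\le0$ near zero, the function $\sup_kU_k^+(h)$ vanishes for small $h$ and is bounded on bounded intervals. Suppose that $\log\Gamma_{\mathscr S}=O(Q)$ and that (10) fails. By (8),
$$\sup_k\int_0^\infty U_k^-(h)h^{-1-\rho}dh=\sup_k\int_0^\infty U_k^+(h)h^{-1-\rho}dh<\infty.$$
But (A1) and $g'(0+)<0$ imply $U_k(h)\to-\infty$ for every $h>0$. This contradicts Fatou's lemma. □

*Remark 16.* The logarithm in (23) increases with $\kappa$, from $\log|1-t|$ to $\log\max\{1,|1-t|\}$. By the proof of Lemma 7 and monotone convergence, $\rho_\kappa>1/2$ and $\rho_\kappa\to1$ as $\kappa\to\infty$. Thus switching raises the exponent even for undirected networks, and no exponent below one serves all families satisfying (A3).

## 4. Examples

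**Example 17.** Consider five agents on a ring. For a directed ring with unknown weights, $\ell=5$ and the critical exponent is $5/7$. For an undirected ring with symmetric weights it is $1/2$. Suppose that overshoot $\exp(O(h^{2/3}))$ is allowed. On the directed ring, no universal linear protocol meets this requirement. On the undirected ring, step size protocols satisfying (A1) meet it, and by Theorem 13 their attainable rates are exactly $0<\gamma<1/2$.

**Example 18.** For symmetric classes, the exponent $1/2$ is attained, without the logarithmic improvement, by a simple restart schedule. For $m=1,2,\dots$, use in turn the block of steps
$$\frac1{m\cdot1^2},\quad\frac1{m\cdot2^2},\quad\dots,\quad\frac1{m\cdot N^2},\qquad N=2^m.$$
Assumption (A1) holds.

To estimate $\log|p_k(r)|$ for $r>0$, note first that an incomplete block contributes at most $\sum_j\log(1+r/j^2)\le\pi\sqrt r$. Euler's product for the sine gives $|\prod_{j\ge1}(1-t/j^2)|\le1$ for $t\ge0$. A complete block with $N^2\ge2r$ therefore contributes at most
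$$-\sum_{j>N}\log\Big(1-\frac r{mj^2}\Big)\le\frac{2r}N.$$
A complete block with $N^2<2r$ contributes at most $N\log(1+r/N^2)+2N$. Summing over $N=2^m$ gives $O(\sqrt r)$, so $\log\Gamma(h)=O(\sqrt h)$. For $a(k)=1/(k+1)$, in contrast, the binomial formula in the Introduction gives $\log\Gamma(h)\ge ch$ for large $h$.

## 5. Conclusion

We have determined the transient cost of making a common linear consensus protocol work for every sampling period. For fixed topologies and regular growth bounds, the cost is given by an integral test. Its exponent depends only on the spectral angle of the network class, and for a digraph with unknown weights only on its longest cycle. Memory does not improve the test, but nonmonotone step sizes are needed to attain it. For step size protocols we have also found the exact trade-off with the mean square rate, and a switching version of the test that is exact for $\mathscr S_\kappa$. The lower bounds do not apply to protocols that know $h$ or adapt their gains nonlinearly. The exact exponent of a general switching family remains open.
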